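# Monotone Estimation of Both Physical and Virtual Parameters of Polynomially Parameterized Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of regressions $y=\Omega\Theta(\theta)$ with polynomial $\Theta$, Glushchenko and Lastochkin gave a division-free law under which every error $\hat\theta_i-\theta_i$ decays monotonically. A certainty equivalence controller, however, uses $\Theta(\hat\theta)$, whose errors can peak. We ask when both groups of errors can be monotone at once. Suppose that their scalar regressions are available and excited, and that each minor of $\nabla\Theta$ either vanishes identically or has no zeros in an open box. Then (*i*) on every compact sub-box a locally Lipschitz, exponentially convergent law achieves this; (*ii*) polynomial laws do so on all compact sub-boxes if and only if the level sets of the functions $\theta_i$ and $\Theta_j$ form a geodesic web. This condition is linear in its unknowns and is also necessary for smooth, uniformly convergent estimators of any dynamic order. (*iii*) Outside an algebraic hypersurface we find, with the sharp constant for small initial errors, the least virtual overshoot of a $C^2$, uniformly convergent estimator with monotone physical errors. The criterion holds for the polynomial part of their academic example and fails at every positive parameter vector of their 2-DOF manipulator.

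## 1. Introduction

A model with a few physical parameters $\theta$ is usually linear in a longer vector of virtual parameters $\Theta(\theta)$. Both vectors matter. The first is the object of identification, while the second enters the control law. For instance, the closed loop of the Slotine–Li controller [13] is driven by $\Theta(\hat\theta)-\Theta(\theta)$.

Dynamic regressor extension and mixing (DREM) [1], applied to the overparameterized model, makes each virtual error monotone. Its estimate need not correspond to any physical parameters. The laws of [8], [9], [14] estimate $\theta$ directly under a monotone-operator hypothesis, but do not guarantee elementwise monotonicity for nonlinear mappings. Glushchenko and Lastochkin [5] obtained that property for the physical errors, with exponential convergence and without division. Their estimate travels along a straight segment, on which a virtual error can start at zero and become arbitrarily large (Section 4.1). This raises three questions.

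- **Q1.** Can all physical and all virtual errors of one estimate $\hat\theta$ be monotone?
- **Q2.** Can this be done by a division-free law, or at least by a smooth estimator with additional states?
- **Q3.** If not, how much overshoot is unavoidable?

We answer Q1 and Q2 under a sign condition on the minors of $\nabla\Theta$, and Q3 for small initial errors at generic parameter values. Q1 and Q2 have different answers: Lipschitz laws exist, whereas smooth ones meet an obstruction of second order.

The closest mathematical work lies outside estimation theory. Sets connected by coordinatewise monotone paths are studied in [3], and a related class of maps, including monomial ones, in [2]. Sign conditions on Jacobian minors over a box go back to [4]. Geodesic webs, their linear test, and the fact that $q+2$ foliations in general position in $\mathbb R^q$ always form one, are known from web geometry [6], [10]. Vector fields tangent to prescribed hypersurfaces are the logarithmic fields of [12]. The contributions here are the equivalence between geodesic webs and smooth monotone estimation, the construction of the laws, and the sharp overshoot.

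**Notation and Definitions.** Norms are Euclidean, gradients are rows, and $u\circ w$ is the elementwise product. A box is a product of intervals. Smooth means $C^\infty$. We put $N=q+p$ and

$$g=\mathrm{col}\{\theta,\Theta(\theta)\}\in\mathbb R^N,\qquad a_j=\nabla g_j,\qquad H_j=\nabla^2g_j,\qquad e_j(\xi,\theta)=g_j(\xi)-g_j(\theta).$$

An index set used as a subscript selects rows. The set $S_j$ consists of the indices of the variables that occur in $g_j$.

***Definition.*** *A point $\theta$ is regular if $\partial_ig_j(\theta)\ne0$ for all $j$ and all $i\in S_j$.*

## 2. Problem Statement

Consider the regression

$$y(t)=\Omega(t)\Theta(\theta),\qquad \theta\in D,\tag{1}$$

where $D\subset\mathbb R^q$ is an open box and $\Theta:\mathbb R^q\to\mathbb R^p$ has nonconstant polynomial components. We start from the output of the procedure of [5].

***Assumption 1.*** *Signals $\mathcal Y(t)\in\mathbb R^q$ and $\mathcal M(t)\in\mathbb R$ are available such that*

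$$\mathcal Y(t)=\mathcal M(t)\theta.\tag{2}$$

*For the given regressor, $\mathcal M$ is a polynomial in $\theta$ whose coefficients are bounded and continuous in $t$. For each $\theta\in D$, $|\mathcal M(t)|$ is bounded away from zero for $t\ge t_e$.*

This holds if $\Omega$ is bounded and finitely exciting and the linearizing assumption of [5] is met on $D$ with polynomial mappings. The law of [5] is

$$\dot{\hat\theta}=-\gamma\mathcal M(\mathcal M\hat\theta-\mathcal Y),\qquad\gamma>0.\tag{3}$$

Only (2) is used below, so $\Theta$ may be any list of polynomials whose errors are of interest.

To cover estimators of arbitrary structure, we describe an estimator on an open set $U$ by its response $\hat\theta(t)=\Phi(t,\xi,\theta)$, where $\xi,\theta\in U$ and $\Phi(0,\xi,\theta)=\xi$. The estimator is of class $C^m$ if $\Phi$ and its $(\xi,\theta)$-derivatives up to order $m$ are jointly continuous. This includes differential equations of any order, possibly time-varying, whose right-hand side, initialization and output are $C^m$ in the same sense.

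Write $e_j(t)=e_j(\hat\theta(t),\theta)$. The goals, for all admissible $\xi$ and $\theta$, are

$$\|\hat\theta(t)-\theta\|\le\rho_\theta(t)\|\xi-\theta\|,\quad\text{with }\rho_\theta(t)\to0\text{ independent of }\xi,\tag{4a}$$

$$|e_j(t)|\ \text{is nonincreasing for } j\le q,\tag{4b}$$

$$|e_j(t)|\ \text{is nonincreasing for } j>q.\tag{4c}$$

We call (4a) uniform convergence. The law (3) achieves (4a) and (4b). The new requirement is (4c).

## 3. Main Result

***Assumption 2.*** *Every minor of $\nabla\Theta$ either vanishes identically or has no zeros in $D$.*

This holds near every point outside an algebraic hypersurface. It implies that all points of $D$ are regular. It also implies that linear independence of any set of the rows $a_j(\xi)$ does not depend on $\xi\in D$, since the minors of $\nabla g$ are $0$, $\pm1$ or, up to sign, minors of $\nabla\Theta$.

For $C=(c_{il})\in\mathbb R^{q\times q}$ define the quadratic forms

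$$Q_j(u)=u^{\rm T}H_j(\theta)u-a_j(\theta)(u\circ Cu),\tag{5}$$

and consider the following condition on $C$:

$$Q_j(u)=0\quad\text{whenever } a_j(\theta)u=0,\qquad j=1,\dots,N.\tag{6}$$

It is automatic for $j\le q$. A smooth solution $C(\theta)$ is the same thing as a torsion-free connection for which all level sets of all $g_j$ are totally geodesic. Its geodesics satisfy $z''=-z'\circ C(z)z'$. When such a connection exists, the level sets are said to form a *geodesic web* [6]. We do not require general position.

The failure of (6) at a point is measured by

$$\kappa(\theta)=\min_C\ \max_j\ \max\{|Q_j(u)|:\ a_j(\theta)u=0,\ \|u\|\le1\}.\tag{7}$$

This is the distance from a point to a subspace of a finite-dimensional normed space, so the minimum is attained.

***Proposition 1.*** *At a regular point, (6) is solvable if and only if the following system in the unknowns $c_{il}$, $i\ne l$, is solvable. For every $j>q$, with $f=g_j$ and subscripts of $f$ denoting derivatives,*

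$$f_ic_{il}+f_lc_{li}=2f_{il}-\frac{f_l}{f_i}f_{ii}-\frac{f_i}{f_l}f_{ll},\qquad i,l\in S_j,\ i\ne l,\tag{8a}$$

$$c_{il}=c_{i'l},\qquad i,i'\in S_j,\ l\notin S_j.\tag{8b}$$

*The same equivalence holds for smooth solutions.*

*Proof.* Adding one row vector to all rows of $C$ changes $Q_j$ by a multiple of $a_ju$. Hence we may take $c_{ii}=0$ for all $i$. Condition (6) means that $Q_j(u)=(a_ju)(bu)$ for some row $b$. The coefficient of $u_i^2$ gives $b_i=f_{ii}/f_i$ for $i\in S_j$. The coefficient of $u_iu_l$ gives (8a) if $i,l\in S_j$, and gives $c_{il}=-b_l$ if $i\in S_j$, $l\notin S_j$. All other coefficients vanish on both sides. ∎

Where the matrix of (8) has constant rank, its pseudoinverse is smooth, so smooth solvability is equivalent to $\kappa\equiv0$. Under Assumption 2 this applies on all of $D$ if every $\Theta_j$ involves all the parameters.

**Example.** For a monomial $\theta^\alpha$ on the positive orthant, (8a) becomes

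$$\alpha_ix_{il}+\alpha_lx_{li}=0,\qquad x_{il}:=\theta_lc_{il}-1.\tag{9}$$

Thus $c_{il}=1/\theta_l$ solves (8) for any list of monomials. Assumption 2 also holds, because $\nabla\Theta$ is a constant matrix up to positive row and column scalings.

If $p\le2$ and no minor vanishes, (8) is again smoothly solvable.

If $q\ge2$ and $p\ge3$, the two unknowns $c_{12},c_{21}$ must generically satisfy at least three equations. The determinant of the first three, with the right-hand side appended, is rational in $\theta$ and in the coefficients of $\Theta$. It equals $-4$ for $\theta_1+\theta_2$, $\theta_1-\theta_2$, $\theta_1\theta_2$. So for generic $\Theta$ of any degree at least two, $\kappa>0$ outside an algebraic hypersurface. ▼

The laws will be built from fields $v(\xi,\theta)\in\mathbb R^q$ that satisfy

$$a_j(\xi)v(\xi,\theta)=k_j(\xi,\theta)\,e_j(\xi,\theta),\qquad j=1,\dots,N.\tag{10}$$

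Let $K$ be a compact box and $\pi$ the projection onto it. Suppose that $v$ is Lipschitz on $K^2$ and satisfies (10) with $k_j\ge1$. Along $\dot z=-v(\pi z,\theta)$, $z(0)=\xi\in K$, each $|z_i-\theta_i|$ is nonincreasing. Hence $z$ stays in the box spanned by $\xi$ and $\theta$, the projection is inactive, and $\dot e_j=-k_je_j$ for all $j$.

***Lemma 1.*** *Under Assumption 2, for every compact box $K\subset D$ there are $\bar k\ge1$ and a Lipschitz field $v$ on $K^2$ that satisfies (10) with $1\le k_j\le\bar k$.*

*Proof.* We use induction on $p$, starting from $v=\xi-\theta$ for $p=0$.

Let $Z$ index a minimal dependent set of the rows $a_j$. It contains some $l>q$. The relation $\sum_{j\in Z}d_j(\xi)a_j(\xi)=0$ with $d_l=1$ is unique, and its coefficients are continuous and nowhere zero on $D$. Choose $R\ge1$ that bounds all ratios $d_j(\xi')/d_j(\xi)$ for $\xi,\xi'\in K$ and all $Z$.

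Fix $\xi,\theta\in K$. The induction hypothesis, applied to the list without $g_l$, gives a path $z(t)$ in $K$ from $\xi$ to $\theta$ along which all $g_j$, $j\ne l$, are monotone. Integrate $\sum_{j\in Z}d_j(z)\frac{d}{dt}g_j(z)=0$ along it. The mean value theorem for integrals gives

$$\sum_{j\in Z}d_j(\xi)\,r_j\,e_j(\xi,\theta)=0,\qquad r_j\in[1/R,R].$$

Put $\bar k=R^2$ and $E_j=\{ke_j:1\le k\le\bar k\}$. Multiplication by $R$ shows that $0\in\sum_{j\in Z}d_j(\xi)E_j$.

By [11, Theorem 22.6], a subspace $L$ misses a product of nonempty intervals $E_j$ only if some nonzero vector $d\in L^\perp$ of minimal support satisfies $\sum d_jE_j\subset(0,\infty)$. Take for $L$ the column space of $\nabla g(\xi)$. It follows that the polyhedron

$$\{v:\ \min(e_j,\bar ke_j)\le a_j(\xi)v\le\max(e_j,\bar ke_j),\ j=1,\dots,N\}$$

is nonempty. Let $v(\xi,\theta)$ be its point of least norm.

By the optimality conditions and Carathéodory's theorem, $v=A^{\rm T}(AA^{\rm T})^{-1}h$ for some linearly independent set of active constraints $Av=h$; the empty set gives $v=0$. There are finitely many such expressions. Each is Lipschitz on all of $K^2$, because independence does not depend on $\xi$. Each equals $v$ on the closed set where it is feasible and its multipliers have the correct signs, and these sets cover $K^2$.

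On a segment in $K^2$, pass from the initial point to the last point of one of these sets that contains it. Unless this is the endpoint, another set contains both that point and later ones, and we repeat. No set is used twice. Adding the increments shows that $v$ is Lipschitz. ∎

The obstruction is expressed through the *overshoot coefficient* of an estimator,

$$\omega(\theta)=\limsup_{\xi\to\theta}\ \frac{\max_{j>q}\ \sup_{0\le s\le t}\big(|e_j(t)|-|e_j(s)|\big)}{\|\xi-\theta\|^2}.$$

Goal (4c) implies $\omega=0$.

***Lemma 2.*** *Let $\theta$ be regular, and let a $C^2$ estimator satisfy (4b) and $\omega(\theta)<\infty$. Then*

$$\Phi(t,\theta+u,\theta)-\theta=\Lambda(t)u+\tfrac12u\circ B(t)u+o(\|u\|^2),\tag{11}$$

*where $\Lambda=\mathrm{diag}\{\lambda_i\}$ and $B$ are continuous, $\lambda_i(0)=1$ and $0\le\lambda_i\le1$. For each $j>q$, the functions $\lambda_i$, $i\in S_j$, coincide. With $\lambda$ denoting their common value,*

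$$\big|\lambda(1-\lambda)\,u^{\rm T}H_ju-a_j(u\circ Bu)\big|\le2\omega(\theta)\|u\|^2\quad\text{whenever }a_ju=0.\tag{12}$$

*Here $a_j$ and $H_j$ are evaluated at $\theta$.*

*Proof.* By (4b), $\Phi_i-\theta_i$ vanishes when $u_i=0$. Its Taylor polynomial is therefore divisible by $u_i$, which gives (11). Goal (4b) also makes $|\lambda_i|$ nonincreasing, so $\lambda_i\in[0,1]$ by continuity.

Let $a_ju=0$ and $u\ne0$. Since $a_j\ne0$, the level set of $g_j$ through $\theta$ contains a curve

$$\xi(\epsilon)=\theta+\epsilon u+\tfrac12\epsilon^2w+o(\epsilon^2),\qquad a_jw=-u^{\rm T}H_ju.$$

For these initial values $e_j(0)=0$, so $|e_j(t)|\le(\omega\|u\|^2+o(1))\epsilon^2$. On the other hand, (11) gives

$$e_j(t)=\epsilon\,a_j\Lambda u+\tfrac12\epsilon^2\big[a_j\Lambda w+a_j(u\circ Bu)+u^{\rm T}\Lambda H_j\Lambda u\big]+o(\epsilon^2).$$

Hence $a_j\Lambda$ vanishes on $\ker a_j$, that is, $a_j\Lambda=\lambda a_j$ for some $\lambda$. Regularity gives $\lambda_i=\lambda$ for all $i\in S_j$, and so $\Lambda H_j\Lambda=\lambda^2H_j$. Substitution into the bracket yields (12). ∎

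The next theorem answers Q1 and Q2.

***Theorem 1.*** *Let Assumptions 1 and 2 hold.*

*(i) For every compact box $K\subset D$ there is a law $\dot{\hat\theta}=-\gamma P(\hat\theta,\mathcal M,\mathcal Y)$, with $P$ locally Lipschitz, such that for all $\hat\theta(0),\theta\in K$*

$$\dot e_j=-\gamma\mathcal M^{2r}k_je_j,\qquad k_j\ge1,\quad j=1,\dots,N,\tag{13}$$

*with $r=1$. In particular, (4a)–(4c) hold with an exponential rate.*

*(ii) The following statements are equivalent.*

- *(A) Every point of $D$ has a neighborhood on which some smooth estimator achieves (4a)–(4c).*
- *(B) Condition (6) has a smooth solution $C(\theta)$ on $D$.*
- *(C) For every compact box $K\subset D$, (13) is achieved with a polynomial $P$ and some integer $r\ge1$.*

*Proof.* (i) With $v$ from Lemma 1, take

$$P=\mathcal M^2\,v\big(\pi\hat\theta,\pi(\mathcal Y/\mathcal M)\big),$$

and set $P=0$ for $\mathcal M=0$. This function is continuous. For $\mathcal M\ne0$, its local Lipschitz constants in $\hat\theta$, $\mathcal Y$ and $\mathcal M$ are $O(\mathcal M^2)$, $O(|\mathcal M|)$ and $O(|\mathcal M|+\|\mathcal Y\|)$. Hence it is locally Lipschitz everywhere. Equations (2) and (10) give (13).

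(ii) *(C) implies (A).* The signals $\mathcal M$ and $\mathcal Y$ are polynomial in $\theta$, so the response is smooth on the interior of $K$.

*(A) implies (B).* Apply Lemma 2 with $\omega=0$. The matrices $\Lambda$ and $B$ are now smooth in $\theta$, and (4a) gives $\lambda_i(t)\to0$. For any $\theta_0$ we can therefore choose $T$ such that

$$m_i(\theta)=\int_0^T\lambda_i(1-\lambda_i)\,dt>0$$

for all $i$ and all $\theta$ near $\theta_0$. Put $c_{il}=m_i^{-1}\int_0^TB_{il}\,dt$. The numbers $m_i$, $i\in S_j$, coincide, so integrating the identity (12) gives (6). Since (6) is affine in $C$, a partition of unity combines these local solutions into one on $D$.

*(B) implies (C).* We solve (10) smoothly near each point of $D^2$, and then pass to polynomials.

*Step 1: nearby points.* By (6), $Q_j(u)=(a_ju)(b_ju)$ for some row $b_j$, which is smooth because $a_j\ne0$. Along a geodesic $z''=-z'\circ C(z)z'$, the function $\varphi(s)=g_j(z(s))$ satisfies

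$$\varphi''=Q_j(z')=(b_j(z)z')\,\varphi'.$$

Fix $\xi_0\in D$. By the inverse function theorem, for $\xi,\eta$ near $\xi_0$ there is a geodesic with $z(0)=\xi$, $z(1)=\eta$ and $z'(0)=-w(\xi,\eta)$, where $w$ is smooth and $w(\xi_0,\xi_0)=0$. Solving the equation for $\varphi'$ gives

$$e_j(\xi,\eta)=a_j(\xi)w(\xi,\eta)\int_0^1\exp\Big(\int_0^sb_j(z)z'\,d\sigma\Big)ds.$$

Thus $w$ satisfies (10) near $(\xi_0,\xi_0)$ with smooth positive factors.

*Step 2: arbitrary points.* Fix $(\xi_0,\theta_0)\in D^2$ and let $J=\{j:e_j(\xi_0,\theta_0)=0\}$. Let $I\subset J$ index a maximal independent set of the rows $a_j$, $j\in J$. By Assumption 2, $\ker a_I=\ker a_J$ throughout $D$.

The map $g_I$ is a submersion. Hence there is a smooth $\eta(\theta)$ near $\theta_0$ with $\eta(\theta_0)=\xi_0$ and $g_I(\eta(\theta))=g_I(\theta)$. Let $v^L$ be the field of Lemma 1 on a compact box with $\xi_0,\theta_0$ in its interior. At the pair $(\eta(\theta),\theta)$ we have $a_Iv^L=0$, hence $a_Jv^L=0$, and (10) gives

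$$g_J(\eta(\theta))=g_J(\theta).\tag{14}$$

The vector $v^L(\xi_0,\theta_0)$ lies in $\ker a_I(\xi_0)$. Let $v^0(\xi)$ be its orthogonal projection onto $\ker a_I(\xi)$, and put

$$v(\xi,\theta)=w(\xi,\eta(\theta))+v^0(\xi).$$

For $j\in J$, Step 1 and (14) give (10) with a smooth positive $k_j$. For $j\notin J$, the quotient $k_j=a_jv/e_j$ is smooth near $(\xi_0,\theta_0)$. It is positive there, because $v=v^L$ at that point.

*Step 3: polynomial solutions.* Equations (10) form a homogeneous linear system in $(v,k_1,\dots,k_N)$ with coefficients in $\mathbb R[\xi,\theta]$. The Taylor series of the solution of Step 2 solves it in formal power series at $(\xi_0,\theta_0)$.

The ring of these series is flat over $\mathbb R[\xi,\theta]$. Therefore every formal solution is a finite combination of polynomial solutions with formal coefficients [7, Theorems 7.6 and 8.8]. Replacing these coefficients by their constant terms gives a polynomial solution with the same value at $(\xi_0,\theta_0)$. All its factors $k_j$ are positive near that point.

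*Step 4: gluing.* Cover $K^2$ by finitely many such neighborhoods and combine the polynomial solutions with a continuous partition of unity. The result solves (10) with all $k_j>0$ on $K^2$. Replace the functions of the partition by close polynomial approximations. Linearity preserves (10), and compactness preserves positivity. After scaling we have a polynomial $v$ with $k_j\ge1$ on $K^2$.

Finally, choose $r\ge1$ with $2r\ge\deg_\theta v$. Then $P=\mathcal M^{2r}v(\hat\theta,\mathcal Y/\mathcal M)$ is a polynomial and gives (13). ∎

We turn to Q3, for which Assumption 2 is not needed.

***Theorem 2.*** *Let $\theta$ be regular. Every $C^2$ estimator that achieves (4a) and (4b) near $\theta$ satisfies*

$$\omega(\theta)\ge\frac{\kappa(\theta)}8.$$

*If Assumption 1 holds, $\theta\in D$, and the constant matrix $C$ is a minimizer in (7) at this $\theta$, then equality is attained by the polynomial law*

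$$\dot{\hat\theta}_i=-\gamma\mathcal M\Big(\mathcal M^2-\tfrac12\mathcal M(C\varepsilon)_i+(C\varepsilon)_i^2\Big)\varepsilon_i,\qquad\varepsilon=\mathcal M\hat\theta-\mathcal Y.\tag{15}$$

*This law achieves (4a) and (4b) for all initial values and all true parameters in $D$.*

*Proof.* We may assume $\omega(\theta)<\infty$. By (4a), each $\lambda_i$ in Lemma 2 reaches $1/2$ at a first time $t_i$. These times coincide for $i\in S_j$. With $c_{il}=4B_{il}(t_i)$, inequality (12) gives $|Q_j(u)|\le8\omega\|u\|^2$ on $\ker a_j$. Thus $\kappa\le8\omega$.

For (15), put $\tilde\theta=\hat\theta-\theta$ and $\tau=\gamma\int_0^t\mathcal M^4ds$. Then

$$\frac{d\tilde\theta_i}{d\tau}=-\Big(1-\tfrac12(C\tilde\theta)_i+(C\tilde\theta)_i^2\Big)\tilde\theta_i.$$

The bracket is at least $15/16$, which proves (4a) and (4b).

Let $u=\tilde\theta(0)$ and $\lambda=e^{-\tau}$. Since $\|\tilde\theta\|\le\|u\|$, variation of constants gives $\tilde\theta=\lambda u+O(\|u\|^2)$. Substituting this back gives, uniformly in $\tau\ge0$,

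$$\tilde\theta=\lambda u+\tfrac12\lambda(1-\lambda)\,u\circ Cu+O(\|u\|^3).$$

Consequently,

$$e_j=\alpha\lambda+\beta\lambda^2+O(\|u\|^3),\qquad\alpha=a_ju+\tfrac12a_j(u\circ Cu),\quad\beta=\tfrac12Q_j(u).$$

If $|\alpha|\ge2|\beta|$, then $|\alpha\lambda+\beta\lambda^2|$ does not rise as $\lambda$ decreases from $1$ to $0$.

Otherwise put $\lambda_0=-\alpha/\beta$. A rise occurs only if $0<\lambda_0<2$, and its size is

$$|\beta|\big(\min(\lambda_0,1)-\lambda_0/2\big)^2\le|\beta|/4.$$

In this case $a_ju=O(\|u\|^2)$, so $u$ is within $O(\|u\|^2)$ of $\ker a_j$. Hence $|\beta|\le\frac12\kappa\|u\|^2+O(\|u\|^3)$. In both cases $|e_j|$ rises by at most $\frac18\kappa\|u\|^2+O(\|u\|^3)$. ∎

For laws that, like (3), follow a fixed field with a bounded scalar gain, giving up the uniformity in (4a) does not restore exponential convergence.

***Corollary 1.*** *Let $\theta$ be regular with $\kappa(\theta)>0$. Let $v$ be a $C^3$ field whose flow $\dot z=-v(z)$ satisfies (4b) and (4c) near $\theta$. Then $\liminf_{t\to\infty}\sqrt t\,\|z(t)-\theta\|>0$ for some initial values arbitrarily close to $\theta$.*

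*Proof.* By (4b), $v_i(z)=k_i(z)(z_i-\theta_i)$ with $k_i\in C^2$ and $k_i\ge0$. If all $k_i(\theta)$ were positive, (4a) would hold near $\theta$. This contradicts the lower bound of Theorem 2, whose proof involves only the fixed $\theta$.

So some $k_i(\theta)=0$, and nonnegativity gives $k_i(z)\le c\|z-\theta\|^2$. Start with an error in coordinate $i$ only. The other errors stay zero and $|\dot z_i|\le c|z_i-\theta_i|^3$. Hence $(z_i-\theta_i)^{-2}$ grows at most linearly. ∎

**Remark.** The class $C^2$ in Theorem 2 cannot be weakened to $C^1$. Near a point at which no minor of $\nabla\Theta$ vanishes, consider

$$v=\sum_{|I|=q}w_I\,a_I(\xi)^{-1}e_I,\qquad w_I=\frac{\prod_{j\notin I}e_j^2}{\sum_{|I'|=q}\prod_{j\notin I'}e_j^2},$$

with $v=0$ for $u:=\xi-\theta=0$. Any $q$ of the errors have joint norm comparable to $\|u\|$. Hence at least $p+1$ errors, taken singly, are comparable to $\|u\|$, and the denominator is comparable to $\|u\|^{2p}$. It follows that derivatives of $w_I$ of order $m$ are $O(\|u\|^{-m})$, and that $w_I=O(e_j^2/\|u\|^2)$ for $j\notin I$.

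Since $a_I^{-1}e_I-u$ is smooth and $O(\|u\|^2)$, the field $v$ has Lipschitz first derivatives. Moreover, $a_ja_I^{-1}e_I-e_j$ is zero for $j\in I$ and $O(\|u\|^2)$ otherwise, so $a_jv=(1+O(|e_j|))e_j$. The flow of $-v$ thus achieves (4a)–(4c) locally, whatever the value of $\kappa$.

## 4. Examples

Both examples of [5] can be treated in closed form.

### 4.1 Academic example

Here $\Theta_1=\theta_1\theta_2+\theta_1^2$ and $\Theta_2=\theta_1+\theta_2$. Take $\theta=(1,2)$, as in [5], and $\hat\theta(0)=(\epsilon,3/\epsilon-\epsilon)$ with $0<\epsilon<1$. The initial error of $\Theta_1$ is zero. Under (3), at the midpoint of the segment this error equals $3(1-\epsilon)^2/(4\epsilon)$, which is unbounded as $\epsilon\to0$.

No minor of $\nabla\Theta$ vanishes on the positive quadrant and $p=2$, so Theorem 1 provides polynomial laws. In this example one law serves the whole quadrant:

$$\begin{aligned}\dot{\hat\theta}_1&=-\gamma(\mathcal M\hat\theta_1+\mathcal Y_1+\mathcal Y_2)(\mathcal M\hat\theta_1-\mathcal Y_1),\\ \dot{\hat\theta}_2&=-\gamma\mathcal M(2\hat\theta_1+\hat\theta_2)(\mathcal M\hat\theta_2-\mathcal Y_2).\end{aligned}\tag{16}$$

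Direct differentiation gives $\dot e_j=-\gamma\mathcal M^2k_je_j$ with the following factors.

| Error in | Factor $k_j$ |
|---|---|
| $\theta_1$ | $\hat\theta_1+\theta_1+\theta_2$ |
| $\theta_2$ | $2\hat\theta_1+\hat\theta_2$ |
| $\Theta_1$ | $2\hat\theta_1+\hat\theta_2$ |
| $\Theta_2$ | $\hat\theta_1+\hat\theta_2+\theta_1$ |

The estimate stays in the box spanned by $\hat\theta(0)$ and $\theta$, where all factors are bounded away from zero. All four errors therefore decay monotonically and exponentially. For the initial value above, the error of $\Theta_1$ remains zero. The third component used in [5], $\cos\theta_1$, also has a monotone error when $\hat\theta_1(0),\theta_1\in(0,\pi)$.

### 4.2 2-DOF robot manipulator

Here all $\theta_i>0$ and

$$\Theta=\mathrm{col}\{\theta_2^2\theta_4+\theta_1^2(\theta_3+\theta_4),\ \theta_1\theta_2\theta_4,\ \theta_2^2\theta_4,\ \theta_2\theta_4,\ \theta_1(\theta_3+\theta_4)\}.$$

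Every positive $\theta$ is regular. Suppose that (8) is solvable there, and use the variables of (9).

1. Equation (9) for $\Theta_3$ and $\Theta_4$ gives $2x_{24}+x_{42}=x_{24}+x_{42}=0$, so $x_{42}=0$.
2. Equation (8b) for $\Theta_5$ gives $x_{12}=x_{42}=0$. Then (9) for $\Theta_2$ gives $x_{21}=0$.
3. Equation (8b) for $\Theta_4$ gives $x_{41}=x_{21}=0$. Then (9) for $\Theta_2$ gives $x_{14}=0$.

Thus $c_{41}=1/\theta_1$ and $c_{14}=1/\theta_4$. But (8a) for $\Theta_5$ reads $(\theta_3+\theta_4)c_{14}+\theta_1c_{41}=2$, which forces $\theta_3=0$.

Hence $\kappa>0$ at every positive parameter vector. By Theorem 2, no $C^2$ estimator of any order achieves (4a)–(4c) for this manipulator, even locally. Under Assumption 1, a locally Lipschitz law does so near every point outside an algebraic hypersurface.

The obstruction depends on which quantities are monitored. In the coordinates $\theta_1,\theta_2,\theta_3+\theta_4,\theta_4$, the functions $\Theta_1-\Theta_3,\Theta_2,\dots,\Theta_5$ are monomials. Theorem 1 then gives polynomial laws that make these nine errors monotone on compact boxes in the new coordinates.

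This example also shows that Assumption 2 cannot simply be omitted from Theorem 1(i). The true vector $(0.7,0.8,1.5,0.5)$ of [5] and the initial value $(0.4,1.4,1.5,0.5)$ share the values of $\theta_3$, $\theta_4$, $\Theta_1=1.3$ and $\Theta_2=0.28$. These four functions are local coordinates at the initial value. A continuous estimate that satisfies (4b) and (4c) can therefore never leave it.

## 5. Conclusion

Under Assumptions 1 and 2, the physical and virtual errors can be made monotone together on any compact box by a locally Lipschitz law. Polynomial laws exist on all such boxes exactly when the parameterization defines a geodesic web, and additional smooth dynamics do not weaken this requirement. At a regular point, the least virtual overshoot of a $C^2$, uniformly convergent estimator with monotone physical errors is $\kappa(\theta)\|\hat\theta(0)-\theta\|^2/8$ to leading order, in the worst case over small initial errors.

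The results concern noise-free data. The general constructions need a known box, the degree of the polynomial law is not bounded here, and the optimal law (15) is tuned to one nominal parameter vector.
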